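\documentclass[reqno,11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{ass}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dks}{d_{\mathrm{KS}}}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[A Short Proof of the Berry--Esseen Theorem for Sample Quantiles]{A Short Proof of the Berry--Esseen Theorem for Sample Quantiles with Locally Dependent Data}
\author{Claude}
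\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the theorem of Dey and Terlov on the Gaussian approximation of sample quantiles under local dependence. One argument covers both the median and the joint law of several quantiles. It needs no concentration inequality, no total variation estimate and no quoted central limit theorem. It also removes the logarithmic term from the error bound, which gives the rate $n^{-1/2}$ that Dey and Terlov conjectured for neighborhoods of bounded size.
\end{abstract}

\maketitle

\section{Introduction}

A sample quantile is not a sum, but it is asymptotically Gaussian under mild conditions. For i.i.d.\ data this follows, for example, from the representation of Bahadur~\cite{Bahadur}, which Sen~\cite{Sen} extended to $m$-dependent sequences. The error of the approximation is $O(n^{-1/2})$ in the i.i.d.\ case, by a theorem of Reiss~\cite{Reiss}; see also~\cite[Section~2.3.3]{Serfling}. Lahiri and Sun~\cite{LahiriSun} obtained the same rate for one quantile of a stationary mixing sequence, under a conditional non-degeneracy assumption. Dey and Terlov~\cite{DT} treated several quantiles of locally dependent data, with no stationarity and no ordering of the indices. Their bound is explicit in the sizes of the dependency neighborhoods. For the median it has order $n^{-1/2}\log n$ when these sizes are bounded.

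The proof in~\cite{DT} writes the distribution function of the quantiles in terms of sums of indicators. Inside a window of logarithmic width, it applies the central limit theorem of Fang~\cite{Fang} for convex sets and compares Gaussian laws in total variation, through the Hellinger affinity and a matrix inequality. Outside the window, it uses an exponential concentration inequality, together with a further splitting of the coordinates in the multivariate case.

In this note we keep the passage to indicators and simplify the rest. We take a window of width proportional to $\sqrt n/D_1$, where $D_1$ is the largest size of a neighborhood. On this window a single differentiation compares the Gaussian distribution functions, in mean and covariance at once, and the Gaussian decay absorbs both errors. Outside the window, monotonicity is enough. Finally, only orthants occur in the problem, and for orthants the normal approximation of the sums can be proved in about a page.

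For a single quantile, the use of Gaussian decay inside a window and of monotonicity outside it is classical; compare~\cite{Serfling,LahiriSun}. The point here is that these two devices suffice for the joint law under local dependence. The interpolation between covariance matrices is that of Plackett~\cite{Plackett} and Slepian~\cite{Slepian}.

\subsection{Stein's method}
The method of Stein~\cite{Stein} measures how far a centered vector $W$ with covariance matrix $\Gamma$ is from being Gaussian by the size of
\[
\E\Big[\sum_a W_a\,\partial_a f(W)-\sum_{a,b}\Gamma_{ab}\,\partial_{ab}f(W)\Big]
\]
for suitable functions $f$. For locally dependent sums, see~\cite{ChenShao,CSZ} in dimension one and~\cite{RR,FR,Fang} in higher dimensions.

The bound for sums that we need is Proposition~\ref{prop:sum}. Its statement is not new, since it follows from inequality~(4.24) in the arXiv version of~\cite{Fang}. Our proof has the same outline as Fang's. It combines the interpolation of G\"otze~\cite{Gotze}, the expansion of Barbour, Karo\'nski and Ruci\'nski~\cite{BKR}, and a recursive inequality as in~\cite{RR,Raic,FR}. It is shorter for two reasons. For orthants, a convolution estimate in the manner of Bergstr\"om~\cite{Bergstrom} replaces the smoothing of convex sets and the bound on their Gaussian perimeter. Also, after conditioning on three observations, this one estimate controls every remainder term.

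\subsection{Notations}
\begin{itemize}
\item The indices $i,j,k,l\in[n]:=\{1,\dots,n\}$ label observations, and $a,b,c\in[\ell]$ label coordinates. Partial derivatives are written $\partial_a$, $\partial_{ab}$, $\partial_{abc}$.
\item For $x,y\in\R^\ell$, $x\preceq y$ means that $x_a\le y_a$ for every $a$. We put $\one:=(1,\dots,1)$.
\item $\dks(V,V'):=\sup_{u\in\R^\ell}|\pr(V\preceq u)-\pr(V'\preceq u)|$. We use the same symbol for laws.
\item $\phi_\Gamma$ and $\Phi_\Gamma$ are the density and the distribution function of $\N(0,\Gamma)$, and $Z\sim\N(0,I_\ell)$.
\item $K$ is a constant that may change from line to line. It depends only on $\ell$ and on the constants $A,\varepsilon,C$ introduced below. We write $f\lesssim g$ for $f\le Kg$.
\end{itemize}

\subsection{Setup}
Let $X_1,\dots,X_n$ be real random variables with distribution functions $F_1,\dots,F_n$. Their sample quantile of level $\alpha\in(0,1)$ and their sample median are
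\[
Q_n^{(\alpha)}:=\sup\big\{y\in\R:\ |\{i: X_i\le y\}|\le\lfloor n\alpha\rfloor\big\},\qquad M_n:=Q_n^{(1/2)}.
\]
Thus $Q_n^{(\alpha)}$ is the order statistic of rank $\lfloor n\alpha\rfloor+1$, and
\begin{equation}\label{eq:count}
Q_n^{(\alpha)}\le y\quad\Longleftrightarrow\quad\sum_{i=1}^n\ind\{X_i\le y\}>n\alpha .
\end{equation}
Fix $\ell\ge1$, levels $0<\alpha_1<\dots<\alpha_\ell<1$ and a vector $\mu=(m_1,\dots,m_\ell)$.

\begin{ass}\label{as:F}
There are $\varepsilon,A>0$ such that, for all $i$ and $a$, we have $F_i(m_a)=\alpha_a$, and $F_i$ is twice differentiable on $[m_a-\varepsilon,m_a+\varepsilon]$ with $|F_i'|,|F_i''|\le A$ there.
\end{ass}

\begin{ass}\label{as:N}
There are sets $N_i\subseteq N_{ij}\subseteq N_{ijk}\subseteq[n]$, for $i\in[n]$, $j\in N_i$ and $k\in N_{ij}$, such that
\begin{enumerate}
\item $X_i$ is independent of $(X_l)_{l\notin N_i}$;
\item $(X_i,X_j)$ is independent of $(X_l)_{l\notin N_{ij}}$;
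\item $(X_i,X_j,X_k)$ is independent of $(X_l)_{l\notin N_{ijk}}$.
\end{enumerate}
\end{ass}

Let $D_1$, $D_2$, $D_3$ be the largest sizes of the sets $N_i$, $N_{ij}$, $N_{ijk}$, respectively. They may depend on $n$. Since $X_i$ is not constant, $i\in N_i$, and so $1\le D_1\le D_2\le D_3$. Our error bound is
\[
\delta:=\frac{D_1D_2+D_3}{\sqrt n}.
\]

For $y\in\R^\ell$, let $W(y)$ be the centered random vector with coordinates
\[
W_a(y):=\frac1{\sqrt n}\sum_{i=1}^n\big(F_i(y_a)-\ind\{X_i\le y_a\}\big),
\]
and let $\Sigma_n(y)$ be its covariance matrix. Put $\mathbf Q_n:=(Q_n^{(\alpha_1)},\dots,Q_n^{(\alpha_\ell)})$ and
\[
\Sigma_n:=\Sigma_n(\mu),\qquad \theta_n(m_a):=\frac1n\sum_{i=1}^nF_i'(m_a),\qquad
\Theta_n:=\diag\big(\theta_n(m_1),\dots,\theta_n(m_\ell)\big).
\]
When $\ell=1$ we write $\sigma_n^2$ for $\Sigma_n$ and $\theta_n$ for $\Theta_n$.

\subsection{Main results}
We state the result for the median first. Both theorems hold for every $n\ge1$.

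\begin{theorem}\label{thm:median}
Let Assumptions~\ref{as:F} and~\ref{as:N} hold with $\ell=1$, $\alpha_1=1/2$ and $m_1=0$. Suppose that $\theta_n\ge1/C$ and $1/C\le\sigma_n^2\le C$ for some $C\ge1$. Then
\[
\dks\Big(\frac{\theta_n\sqrt n}{\sigma_n}M_n,\ Z\Big)\lesssim\frac{D_1D_2+D_3}{\sqrt n}.
\]
\end{theorem}

\begin{theorem}\label{thm:joint}
Let Assumptions~\ref{as:F} and~\ref{as:N} hold. Suppose that, for some $C\ge1$,
\begin{equation}\label{eq:nondeg}
\min_a\theta_n(m_a)\ge 1/C\quad\text{and the eigenvalues of $\Sigma_n$ lie in $[1/C,C]$.}
\end{equation}
Then
\[
\sup_{x\in\R^\ell}\Big|\pr\big(\sqrt n\,\Theta_n(\mathbf Q_n-\mu)\preceq x\big)-\pr\big(\Sigma_n^{1/2}Z\preceq x\big)\Big|\lesssim\frac{D_1D_2+D_3}{\sqrt n}.
\]
\end{theorem}

\begin{remark}
These statements contain the two main theorems of~\cite{DT}. That paper assumes that the numbers $\theta_n(m_a)$ are bounded below, and that $\|\Sigma_n^{-1/2}\|_{\mathrm{op}}$ and the diagonal of $\Sigma_n$ are bounded above. This gives~\eqref{eq:nondeg}, because no eigenvalue exceeds the trace. Its remaining hypotheses, such as $D_3=O(n^{1/4})$, are not needed here. Its bounds for the median and for the joint law are, respectively,
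\begin{gather*}
D_1\sqrt{\log n+D_1}\,\sqrt{\frac{\log n}{n}}+\frac{\max\{D_1,D_2,D_3\}^2}{\sqrt n},\\
D_1\sqrt{\log n+D_1}\;\frac{\log n}{\sqrt n}+\frac{\ell^{1/4}D_1(D_2+D_3/\ell)}{\sqrt n}.
\end{gather*}
In each case $\delta$ is at most a constant times the second term alone. As here, $\ell$ is fixed in~\cite{DT} and the implied constant depends on it; see also Remark~\ref{rem:dim}.
\end{remark}

\subsection{Organization}
Section~\ref{sec:MA} applies Theorem~\ref{thm:median} to moving averages. Section~\ref{sec:prelim} proves three estimates, and Section~\ref{sec:proof} deduces both theorems from them. These two sections contain the whole proof. Section~\ref{sec:opt} shows that the order $n^{-1/2}$ cannot be improved.

\section{Application to the moving-average model}\label{sec:MA}

Let $X_i=m+\zeta_i+\sum_{r=1}^q\beta_r\zeta_{i-r}$, where the innovations $\zeta_i$ are independent and symmetric. Suppose that their densities are differentiable, and that the densities and their derivatives are bounded by $A$ in absolute value. Convolution preserves these bounds, so the variables $X_i-m$ satisfy Assumption~\ref{as:F} with $\alpha_1=1/2$ and $m_1=0$. Assumption~\ref{as:N} holds with
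\[
N_i=\{l\in[n]:|l-i|\le q\},\qquad N_{ij}=N_i\cup N_j,\qquad N_{ijk}=N_{ij}\cup N_k,
\]
so $D_3\le3(2q+1)$. Whenever $\theta_n\ge1/C$ and $1/C\le\sigma_n^2\le C$, Theorem~\ref{thm:median} gives
\[
\dks\Big(\frac{\theta_n\sqrt n}{\sigma_n}(M_n-m),\ Z\Big)\lesssim\frac{(q+1)^2}{\sqrt n}.
\]
The corresponding bound in~\cite[Section~2]{DT} is $(q^2+q\log n)/\sqrt n$.

\section{Preliminary Results}\label{sec:prelim}

Call a symmetric $\ell\times\ell$ matrix \emph{admissible} if its eigenvalues lie in $[1/(2C),2C]$. Such matrices form a convex set. We record two elementary facts about $G\sim\N(0,\Gamma)$ for admissible $\Gamma$.

Each derivative of $\phi_\Gamma$ of order at most three is $\phi_\Gamma$ times a polynomial with bounded coefficients. Its absolute value at $z$ is therefore at most $Ke^{-\|z\|_2^2/(8C)}$. Now $\partial_a\Phi_\Gamma(u)$ is the integral of $\phi_\Gamma(u+z)$ over $\{z\preceq0,\ z_a=0\}$, or simply $\phi_\Gamma(u)$ if $\ell=1$. Differentiating under the integral sign, we get for all $a,b,c$, not necessarily distinct,
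\begin{equation}\label{eq:decay}
|\partial_a\Phi_\Gamma(u)|+|\partial_{ab}\Phi_\Gamma(u)|+|\partial_{abc}\Phi_\Gamma(u)|\lesssim e^{-u_a^2/(8C)}.
\end{equation}
In particular $\Phi_\Gamma$ is $K$-Lipschitz. If two random vectors satisfy $\|V-V'\|_\infty\le r$, then the event $\{V'\preceq u\}$ lies between $\{V\preceq u-r\one\}$ and $\{V\preceq u+r\one\}$. Hence
\begin{equation}\label{eq:shift}
\|V-V'\|_\infty\le r\ \text{ a.s.}\quad\Longrightarrow\quad\dks(V',G)\le\dks(V,G)+Kr .
\end{equation}

\subsection{Local dependence}

\begin{prop}\label{prop:sum}
Let Assumption~\ref{as:N} hold. For each $i$, let $\xi_i\in\R^\ell$ be a function of $X_i$ with $\E\xi_i=0$ and $\|\xi_i\|_\infty\le n^{-1/2}$. Suppose that the covariance matrix $\Gamma$ of $W=\sum_i\xi_i$ is admissible, and let $G\sim\N(0,\Gamma)$. Then $\Delta:=\dks(W,G)\lesssim\delta$.
\end{prop}

\begin{proof}
Let $U$ have a fixed smooth density supported in $[-1,1]^\ell$, and take $G$, $U$ and the sample to be independent. Fix $\eta>0$ and $u\in\R^\ell$. For $0\le t\le 1$ set
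\[
h(w):=\pr(w+\eta U\preceq u),\qquad f_t(w):=\E\,h\big(\sqrt{1-t}\,w+\sqrt t\,G\big).
\]
These functions are smooth, with bounded derivatives. Differentiating $\E f_t(W)$ in $t$ and integrating by parts in $G$ gives
\begin{equation}\label{eq:stein}
\E h(W)-\E h(G)=\int_0^1\frac{S_t\,dt}{2(1-t)},\qquad
S_t:=\E\Big[\sum_aW_a\partial_af_t(W)-\sum_{a,b}\Gamma_{ab}\partial_{ab}f_t(W)\Big].
\end{equation}

\noindent\textit{Third derivatives.} Let $0<t<1$ and $\kappa_t:=\min\{\eta^{-3},t^{-3/2}\}$. We claim that every random vector $V$ satisfies
\begin{equation}\label{eq:third}
|\E\,\partial_{abc}f_t(V)|\lesssim(1-t)^{3/2}\big(1+\kappa_t\,\dks(V,G)\big).
\end{equation}
Let $p_t$ be the density of $\sqrt t\,G+\eta U$. Derivatives can be placed on either factor of this convolution, so $\|\partial_{abc}p_t\|_{L^1}\lesssim\kappa_t$. From $f_t(w)=\int_{z\preceq u}p_t(z-\sqrt{1-t}\,w)\,dz$ we obtain
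\[
\E\,\partial_{abc}f_t(V)=-(1-t)^{3/2}\int_{\R^\ell}\pr\big(\sqrt{1-t}\,V\preceq u-z\big)\,\partial_{abc}p_t(z)\,dz.
\]
Replacing the law of $V$ by $\N(0,\Gamma)$ changes the integral by at most $K\kappa_t\,\dks(V,G)$. After this replacement the integral equals
\[
\partial_{abc}\big(\Phi_{(1-t)\Gamma}*p_t\big)(u)=\E\,\partial_{abc}\Phi_\Gamma(u-\eta U),
\]
which is bounded by~\eqref{eq:decay}. This proves~\eqref{eq:third}.

\smallskip
\noindent\textit{Bound on $S_t$.} Write $f=f_t$ and $\xi_N=\sum_{l\in N}\xi_l$. The vector $\xi_i$ is centered and independent of $W-\xi_{N_i}$. Therefore $\Gamma_{ab}=\sum_i\sum_{j\in N_i}\E[\xi_{ia}\xi_{jb}]$ and
\begin{align*}
\E[\xi_{ia}\partial_af(W)]&=\E\big[\xi_{ia}\{\partial_af(W)-\partial_af(W-\xi_{N_i})\}\big]\\
&=\sum_b\sum_{j\in N_i}\int_0^1\E\big[\xi_{ia}\xi_{jb}\,\partial_{ab}f(W-s\xi_{N_i})\big]\,ds.
\end{align*}
It follows that
\begin{align*}
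S_t=\sum_{a,b}\sum_i\sum_{j\in N_i}\int_0^1\Big(&\E\Big[\xi_{ia}\xi_{jb}\big\{\partial_{ab}f(W-s\xi_{N_i})-\partial_{ab}f(W-\xi_{N_{ij}})\big\}\Big]\\
&-\E[\xi_{ia}\xi_{jb}]\;\E\big\{\partial_{ab}f(W)-\partial_{ab}f(W-\xi_{N_{ij}})\big\}\Big)\,ds.
\end{align*}
Here the two inserted terms cancel, because $W-\xi_{N_{ij}}$ is independent of $(\xi_i,\xi_j)$. Put $\lambda_k=1-s\,\ind\{k\in N_i\}$ for the first difference in braces, and $\lambda_k=1$ for the second. Then each difference equals
\[
\sum_c\sum_{k\in N_{ij}}\lambda_k\xi_{kc}\int_0^1\partial_{abc}f(V_r)\,dr,
\qquad V_r:=W-\xi_{N_{ij}}+r\sum_{l\in N_{ij}}\lambda_l\xi_l .
\]
Thus $S_t$ is a sum of at most $2\ell^3nD_1D_2$ terms of the form
\[
\int_0^1\!\!\int_0^1\E\big[\zeta\,\partial_{abc}f(V_r)\big]\,dr\,ds,
\]
where $\zeta$ is a function of $(X_i,X_j,X_k)$ and $|\zeta|\le n^{-3/2}$.

Fix such a term. Both $W$ and $V_r$ are within $D_3/\sqrt n\le\delta$ of $W':=W-\xi_{N_{ijk}}$ in the supremum norm. By~\eqref{eq:shift}, $\dks(W',G)\le\Delta+K\delta$. Conditioning on $(X_i,X_j,X_k)$ does not change the law of $W'$. So, by~\eqref{eq:shift} again, the conditional law of $V_r$ is within $\Delta+K\delta$ of $\N(0,\Gamma)$. We apply~\eqref{eq:third} to this conditional law and add up the terms. Since $nD_1D_2\cdot n^{-3/2}\le\delta$, the result is
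\[
|S_t|\lesssim(1-t)^{3/2}\,\delta\,\big(1+\kappa_t(\Delta+\delta)\big).
\]

\noindent\textit{Conclusion.} Insert this in~\eqref{eq:stein}, use $\int_0^\infty\kappa_t\,dt=3/\eta$, and take the supremum over $u$. This bounds $\dks(W+\eta U,G+\eta U)$. By~\eqref{eq:shift}, removing $\eta U$ from both vectors costs at most $K\eta$. Hence
\[
\Delta\le K_0\Big(\eta+\delta+\frac{\delta(\Delta+\delta)}{\eta}\Big)\qquad\text{for all }\eta>0,
\]
where $K_0$ depends only on $\ell$ and $C$. The choice $\eta=2K_0\delta$ gives $\Delta\le K\delta+\Delta/2$, so $\Delta\lesssim\delta$.
\end{proof}

\subsection{Comparison of two Gaussian distribution functions}

The next lemma allows the perturbations to grow with $x$, yet its conclusion does not depend on $x$. This is why no logarithm appears in our bounds.

\begin{lem}\label{lem:gauss}
Let $\Sigma$ and $\Gamma$ be admissible, let $x,u\in\R^\ell$, and let $\gamma>0$. Suppose that for all $a,b$,
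\[
|u_a-x_a|\le\min\{\gamma x_a^2,\ |x_a|/2\}\qquad\text{and}\qquad|\Gamma_{ab}-\Sigma_{ab}|\le\gamma(|x_a|+|x_b|).
\]
Then $|\Phi_\Gamma(u)-\Phi_\Sigma(x)|\lesssim\gamma$.
\end{lem}

\begin{proof}
For $0\le t\le1$ put $\Gamma_t=\Sigma+t(\Gamma-\Sigma)$ and $v(t)=x+t(u-x)$. Taking Fourier transforms shows that $\frac{d}{dt}\phi_{\Gamma_t}=\frac12\sum_{a,b}(\Gamma_{ab}-\Sigma_{ab})\,\partial_{ab}\phi_{\Gamma_t}$. Hence
\[
\frac{d}{dt}\Phi_{\Gamma_t}(v(t))=\sum_a(u_a-x_a)\,\partial_a\Phi_{\Gamma_t}(v(t))+\frac12\sum_{a,b}(\Gamma_{ab}-\Sigma_{ab})\,\partial_{ab}\Phi_{\Gamma_t}(v(t)).
\]
The matrix $\Gamma_t$ is admissible and $|v_a(t)|\ge|x_a|/2$. By~\eqref{eq:decay} and the symmetry in $a$ and $b$, the absolute value of this derivative is at most
\[
K\gamma\sum_a\big(x_a^2+|x_a|\big)\,e^{-x_a^2/(32C)}\lesssim\gamma.\qedhere
\]
\end{proof}

\subsection{Variance control}

The following covariance estimate also appears, with other constants, in~\cite[Section~3.3]{DT}.

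\begin{lem}\label{lem:var}
Under Assumptions~\ref{as:F} and~\ref{as:N}, if $\|y-\mu\|_\infty\le\varepsilon$, then
\[
\big|\big(\Sigma_n(y)-\Sigma_n\big)_{ab}\big|\le AD_1\big(|y_a-m_a|+|y_b-m_b|\big).
\]
\end{lem}

\begin{proof}
We have $\Sigma_n(y)_{ab}=\frac1n\sum_i\sum_{j\in N_i}\cov(\ind\{X_i\le y_a\},\ind\{X_j\le y_b\})$, with at most $nD_1$ terms. Any indicators $I,I',J$ satisfy
\[
|\cov(I,J)-\cov(I',J)|=\big|\E[(I-I')(J-\E J)]\big|\le\E|I-I'|.
\]
So replacing $y_a$ by $m_a$ in the first indicator changes a covariance by at most $|F_i(y_a)-F_i(m_a)|\le A|y_a-m_a|$. The second indicator is treated in the same way.
\end{proof}

\section{Proof of Main Results}\label{sec:proof}

Theorem~\ref{thm:median} is the case $\ell=1$ of Theorem~\ref{thm:joint}, since dividing both variables by $\sigma_n$ does not change $\dks$.

\begin{proof}[Proof of Theorem~\ref{thm:joint}]
Write $T=\sqrt n\,\Theta_n(\mathbf Q_n-\mu)$ and $\Sigma=\Sigma_n$, and set
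\[
\gamma:=\max\{AC^2,1/\varepsilon\}\,\frac{D_1}{\sqrt n}\lesssim\delta,\qquad R:=\frac1{4\ell C\gamma}.
\]

\noindent\textit{Inside the window.} Let $\|x\|_\infty\le R$, and define
\[
y_a:=m_a+\frac{x_a}{\theta_n(m_a)\sqrt n},\qquad u_a:=\frac1{\sqrt n}\sum_{i=1}^n\big(F_i(y_a)-\alpha_a\big),\qquad\Gamma:=\Sigma_n(y).
\]
By~\eqref{eq:count},
\begin{equation}\label{eq:event}
\{T\preceq x\}=\{W_a(y)<u_a\text{ for all }a\}.
\end{equation}
We have $|y_a-m_a|\le C|x_a|/\sqrt n\le\varepsilon$. In the Taylor expansion of $u_a$ around $y_a=m_a$, the constant term vanishes and the linear term is $x_a$. The bound on $F_i''$ and Lemma~\ref{lem:var} therefore give
\[
|u_a-x_a|\le\frac{AC^2x_a^2}{2\sqrt n}\le\gamma x_a^2\le\frac{|x_a|}2,\qquad
|\Gamma_{ab}-\Sigma_{ab}|\le\gamma(|x_a|+|x_b|)\le\frac1{2\ell C}.
\]
In particular $\|\Gamma-\Sigma\|_{\mathrm{op}}\le1/(2C)$, so $\Gamma$ is admissible. The probability of the event~\eqref{eq:event} is the limit of $\pr(W(y)\preceq u-r\one)$ as $r\downarrow0$, and $\Phi_\Gamma$ is continuous. Hence, by Proposition~\ref{prop:sum} and Lemma~\ref{lem:gauss},
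\begin{equation}\label{eq:inside}
|\pr(T\preceq x)-\Phi_\Sigma(x)|\le\dks\big(W(y),\N(0,\Gamma)\big)+|\Phi_\Gamma(u)-\Phi_\Sigma(x)|\lesssim\delta.
\end{equation}

\noindent\textit{Outside the window.} Let $\mathcal E$ be the supremum of the left side of~\eqref{eq:inside} over $\|x\|_\infty\le R$. By Markov's inequality,
\[
p:=\pr\big(\|\Sigma^{1/2}Z\|_\infty\ge R\big)\lesssim1/R\lesssim\gamma.
\]
Given any $x\in\R^\ell$, let $x'$ be the nearest point of $[-R,R]^\ell$. Then $|\Phi_\Sigma(x)-\Phi_\Sigma(x')|\le p$. The conditions $T\preceq x$ and $T\preceq R\one$ together imply $T\preceq x'$, so
\[
\pr(T\preceq x)\le\pr(T\preceq x')+1-\pr(T\preceq R\one)\le\Phi_\Sigma(x)+2\mathcal E+2p.
\]
In the other direction,
\[
\pr(T\preceq x)\ge\Phi_\Sigma(x)-\mathcal E-p.
\]
Indeed, if some $x_a<-R$, then $\Phi_\Sigma(x)\le p$ and the right side is not positive. Otherwise $x'\preceq x$, and $\pr(T\preceq x)\ge\pr(T\preceq x')\ge\Phi_\Sigma(x')-\mathcal E$. We conclude that
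\[
\dks\big(T,\Sigma^{1/2}Z\big)\le2\mathcal E+2p\lesssim\delta.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:dim}
We have not tracked how $K$ depends on $\ell$. However, the proof shows that
\[
\dks\big(T,\Sigma_n^{1/2}Z\big)\le2\sup_y\dks\big(W(y),\N(0,\Sigma_n(y))\big)+\frac{KD_1}{\sqrt n},
\]
where $y$ ranges over the points at which $\Sigma_n(y)$ is admissible. So a bound for sums that is explicit in $\ell$ enters the first term with the absolute factor $2$. This applies to the bound of Fang~\cite{Fang}, which is the source of the factor $\ell^{1/4}$ in~\cite{DT}.
\end{remark}

\section{Optimal rate of convergence}\label{sec:opt}

Dey and Terlov~\cite[Section~5]{DT} conjectured that the error for the median has order $n^{-1/2}$ when $D_1,D_2,D_3$ are bounded. Theorem~\ref{thm:median} proves the upper bound in this conjecture. A matching lower bound can hold only in the worst case, since their i.i.d.\ computation gives an error $o(n^{-1/2})$ along odd $n$ when $F''(0)=0$. The same computation gives the exact order $n^{-1/2}$ when $F''(0)\ne0$. The next example shows directly that this order is attained, and that the bound must grow with the size of the neighborhoods.

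\begin{lem}
Let $D\ge1$ be an integer, let $L\ge2$ be even, and put $n=LD^2$. There is a sample satisfying the hypotheses of Theorem~\ref{thm:median}, with $A=1$, $\varepsilon=1/4$, $C=4$ and $D_1=D_2=D_3=D$, such that
\[
\dks\Big(\frac{\theta_n\sqrt n}{\sigma_n}M_n,\ Z\Big)\ge\frac{D}{\sqrt{8n}}.
\]
\end{lem}

\begin{proof}
Take $L+LD(D-1)/2$ independent uniform variables on $[-1/2,1/2]$. Repeat each of the first $L$ of them $D$ times, and replace each remaining variable $V$ by the pair $V,-V$. This gives $n$ observations in independent groups, which serve as the neighborhoods. Almost surely,
\[
\sum_{i=1}^n\ind\{X_i\le0\}=\frac n2+D\Big(B-\frac L2\Big),\qquad B\sim\mathrm{Bin}(L,1/2).
\]
Thus $\sigma_n^2=1/4$, and clearly $\theta_n=1$. By~\eqref{eq:count},
\[
\frac12-\pr(M_n\le0)=\frac12\,\pr(B=L/2)\ge\frac1{2\sqrt{2L}}=\frac D{\sqrt{8n}}.\qedhere
\]
\end{proof}

The example does not decide whether the product $D_1D_2$ in the upper bound is necessary.

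\begin{thebibliography}{99}

\bibitem{Bahadur}
R.~R. Bahadur. A note on quantiles in large samples. \emph{Ann. Math. Statist.} \textbf{37} (1966), 577--580.

\bibitem{BKR}
A.~D. Barbour, M.~Karo\'nski and A.~Ruci\'nski. A central limit theorem for decomposable random variables with applications to random graphs. \emph{J. Combin. Theory Ser. B} \textbf{47} (1989), 125--145.

\bibitem{Bergstrom}
H.~Bergstr\"om. On the central limit theorem in the space $R_k$, $k>1$. \emph{Skand. Aktuarietidskr.} \textbf{28} (1945), 106--127.

\bibitem{CSZ}
Z.-J. Cai, Q.-M. Shao and Z.-S. Zhang. Refined Berry--Esseen bounds under local dependence. arXiv:2602.02217 (2026).

\bibitem{ChenShao}
L.~H.~Y. Chen and Q.-M. Shao. Normal approximation under local dependence. \emph{Ann. Probab.} \textbf{32} (2004), 1985--2028.

\bibitem{DT}
P.~S. Dey and G.~Terlov. Berry--Esseen theorem for sample quantiles with locally dependent data. arXiv preprint, first posted August 2022.

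\bibitem{Fang}
X.~Fang. A multivariate CLT for bounded decomposable random vectors with the best known rate. \emph{J. Theoret. Probab.} \textbf{29} (2016), 1510--1523. arXiv:1408.0508.

\bibitem{FR}
X.~Fang and A.~R\"ollin. Rates of convergence for multivariate normal approximation with applications to dense graphs and doubly indexed permutation statistics. \emph{Bernoulli} \textbf{21} (2015), 2157--2189.

\bibitem{Gotze}
F.~G\"otze. On the rate of convergence in the multivariate CLT. \emph{Ann. Probab.} \textbf{19} (1991), 724--739.

\bibitem{LahiriSun}
S.~N. Lahiri and S.~Sun. A Berry--Esseen theorem for sample quantiles under weak dependence. \emph{Ann. Appl. Probab.} \textbf{19} (2009), 108--126.

\bibitem{Plackett}
R.~L. Plackett. A reduction formula for normal multivariate integrals. \emph{Biometrika} \textbf{41} (1954), 351--360.

\bibitem{Raic}
M.~Rai\v{c}. Normal approximation by Stein's method. In \emph{Proceedings of the Seventh Young Statisticians Meeting}, 2003.

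\bibitem{Reiss}
R.-D. Reiss. On the accuracy of the normal approximation for quantiles. \emph{Ann. Probab.} \textbf{2} (1974), 741--744.

\bibitem{RR}
Y.~Rinott and V.~Rotar. A multivariate CLT for local dependence with $n^{-1/2}\log n$ rate and applications to multivariate graph related statistics. \emph{J. Multivariate Anal.} \textbf{56} (1996), 333--350.

\bibitem{Sen}
P.~K. Sen. Asymptotic normality of sample quantiles for $m$-dependent processes. \emph{Ann. Math. Statist.} \textbf{39} (1968), 1724--1730.

\bibitem{Serfling}
R.~J. Serfling. \emph{Approximation Theorems of Mathematical Statistics}. Wiley, New York, 1980.

\bibitem{Slepian}
D.~Slepian. The one-sided barrier problem for Gaussian noise. \emph{Bell System Tech. J.} \textbf{41} (1962), 463--501.

\bibitem{Stein}
C.~Stein. A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. In \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, vol.~2, 583--602. Univ. California Press, 1972.

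\end{thebibliography}

\end{document}
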